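\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Guarded k-MLE, k-Bregman, k-VARs:\\
Constant Radius, Polynomial Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The k-MLE convergence theorem of Yue and Solo asserts that cyclic ascent of
the classification likelihood ends at a local maximum. It gives no
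neighbourhood size and no rate, and it can fail at ties. We add one step,
free of tuning parameters, and prove a much stronger result. Consider a fixed
regular model with $N$ observations and $K$ clusters. From any start the
algorithm stops within $O(KN^3\log N)$ iterations. Its output is the unique
maximizer over all parameters and all soft labelings that move at most a
fraction $\eps$ of each observation, all at the same time. The radius
$\eps>0$ does not depend on $N$, $K$ or the data. The notions of local
optimality attained previously guarantee only radius $O(1/N)$, while radius
$1$ is NP-hard. The result applies to k-Bregman and k-VARs. For convergence
to an ordinary local maximum, MLE uniqueness is needed only for single
observations.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ard} clustering by likelihood alternates between fitting a
model to each cluster and sending each observation to the model that explains
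it best. The idea appears as the classification likelihood \cite{BR93}, as
classification EM \cite{CG92} and as k-MLE \cite{Ni12,YS24}. It includes
k-means, Bregman clustering \cite{BMDG05} and the k-VARs method for vector
time series \cite{YS24}.

Convergence.
The main result of Yue and Solo \cite[Theorem~11]{YS24} states that k-MLE
converges to a local maximum when the cluster likelihoods obey classical MLE
uniqueness conditions. The proof follows Selim and Ismail \cite{SI84}. Li,
Metel and Takeda \cite{LMT25} have since shown that the argument of
\cite{SI84} breaks down at ties, and the same defect affects \cite{YS24}. For
Bregman divergences they modify the algorithm so that it ends, after finitely
many steps, where no transfer of one observation helps. For k-means, Lyu,
Xiao and Jia \cite{LXJ26} extend this notion to transfers of $r$ observations
and treat $r=2$. We will see that, for any fixed $r$, such a point need only
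be optimal within distance $O(1/N)$.

Speed.
Even planar k-means can take exponentially many iterations \cite{Va11}, and
finding a one-transfer optimum of k-means is PLS-complete \cite{MMRS24}.
Polynomial bounds are known for k-means on randomly perturbed data
\cite{AMR11}, and for variants of k-means in terms of the spread of the data
\cite{HS05}. The rates in \cite{DCWY24,PJL26} are for measures of approximate
stationarity.

Guarded k-MLE.
We insert a step that tries changing one cluster parameter at a time. With
$q$ the parameter dimension and $\kappa$ a condition number of the model,
Theorem~\ref{thm:main} gives
\[
 \text{iterations}\le 36\kappa^7KN^3\ln(2\kappa^2N^3),\qquad
 \text{radius}\ge\frac{(2q\kappa)^{-c}}{\min\{K,(17\kappa^2)^q\}},
\]
where $c$ is an absolute constant. The hypotheses of \cite{YS24} make
$\kappa$ finite. For a fixed model the radius is bounded below uniformly in
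$N$ and $K$, and so is best possible up to a constant factor. To our
knowledge this is new even for k-means.

The individual moves are old. They come from single transfers \cite{Ha75},
relocation of a centre \cite{HM01,KMN04} and compass search \cite{KLT03}.
Chen, Sun and Yin \cite{CSY19} also inspect one block of parameters at a
time, and obtain approximate blockwise optimality in a parameter ball. The
new point is that tests on one cluster at a time control every simultaneous
change of all $K$ parameters and all $N$ labels.

Time Series.
For k-VARs our constants are also independent of the series length. Gaussian
clusters with unknown covariances fall outside the assumptions, because one
observation has no MLE. For these we give a separate, dimension-free
iteration bound.

Section~\ref{sec:alg} sets out the algorithm and Section~\ref{sec:conv}
analyses it. Section~\ref{sec:var} treats k-VARs and Gaussian clusters, and
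Section~\ref{sec:end} concludes. The longer proofs are in the appendix.

\section{Guarded k-MLE}\label{sec:alg}

\subsection{Background}

Observation $x_n$, $1\le n\le N$, has a continuously differentiable
log-likelihood $\ell_n(\theta)=\ell(x_n,\theta)$ on an open set
$\Omega\subset\mathbb{R}^q$. Let $K\ge2$. Let $\cA$ be the set of soft
labelings, i.e.\ non-negative $N\times K$ matrices $\tau$ with unit row sums,
and let $\cB\subset\cA$ be the binary ones. For
$\Theta=(\theta_1,\dots,\theta_K)\in\Omega^K$ put
\[
 \cL(\tau,\Theta)=\sum_{n=1}^N\sum_{k=1}^K\tau_{n,k}\,\ell_n(\theta_k),
 \qquad F(\tau)=\sup_{\Theta}\cL(\tau,\Theta).
\]
For $\tau\in\cB$ we write $C_k$ for cluster $k$, $n_k$ for its size and
$a(n)$ for the cluster containing $n$. k-MLE maximizes $\cL$ alternately over
$\tau$ and over $\Theta$. As in \cite{SI84,YS24,LMT25}, local optimality
refers to neighbourhoods in $\cA$. We keep track of their size.

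\begin{definition}[$\eps$-maximum]
A pair $(\tau^*,\Theta^*)\in\cB\times\Omega^K$ is an \emph{$\eps$-maximum} if
it maximizes $\cL(\tau,\Theta)$ over all $\Theta\in\Omega^K$ and all
$\tau\in\cA$ with $\max_{n,k}|\tau_{n,k}-\tau^*_{n,k}|\le\eps$. It is
\emph{strict} if it is the only such maximizer. We call $\eps$ the radius.
\end{definition}

The competing labelings form the set $(1-\eps)\tau^*+\eps\cA$, a scaled copy
of the whole feasible set. A $1$-maximum is a global maximum, and finding one
is NP-hard already for planar k-means \cite{MNV12}. The next example shows
that ordinary stopping points lie at the other extreme. Its first part is a
version of the counterexample in \cite{LMT25}.

\begin{example}\label{ex}
Let $\ell(x,\theta)=-(x-\theta)^2/2$ and $0\le\delta\le\frac12$. Let $C_1$
hold $w$ copies each of $-2$ and $0$, and let $C_2$ hold $w$ copies of
$1+\delta$. Moving a fraction $t\in(0,1]$ of every zero to $C_2$ changes $F$
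by
\[
 \frac{wt}{2}\left[\frac{2}{2-t}-\frac{(1+\delta)^2}{1+t}\right],
\]
which is positive whenever $t\ge2\delta$.

Take $\delta=0$. Then k-MLE, with ties sent to $C_1$, stops at this labeling,
and it is not a local maximum. The uniqueness conditions of \cite{YS24} hold
(substitute $\theta=\tan\vartheta$ to make $\Omega$ bounded). So a theorem
valid for all data requires a change in the algorithm.

Now take $\delta=33r/w$ with $w\ge66r$. Transferring $j$ observations,
$1\le j\le r$, loses at least $j\delta$ at the old means. Refitting then
recovers at most $(4j)^2/w$ in each cluster. So every such transfer lowers
$F$, although the radius is less than $2\delta=198r/N$.
\end{example}

\subsection{Assumptions}

We state the assumptions in quantitative form, and derive them from MLE
uniqueness in Section~\ref{sec:uniq}. Here $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:one}
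There are $Q\subset\Omega$ and $\kappa\ge1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every combination of $\ell_1,\dots,\ell_N$ with non-negative weights,
not all zero, attains its maximum on $\Omega$, and all its maximizers lie in
$Q$.
\item Let $y_n$ maximize $\ell_n$, and call $f_n=\ell_n(y_n)-\ell_n$ the
\emph{deviance} of $n$. For $\theta\in Q$,
\[
 \kappa^{-1}|\theta-y_n|^2\le f_n(\theta)\le\kappa|\theta-y_n|^2,\qquad
 \kappa^{-1}|\theta-y_n|\le|\nabla f_n(\theta)|\le\kappa|\theta-y_n|.
\]
\item The set $Q^+$ of points within distance $\diam(Q)/\kappa$ of $Q$ lies
in $\Omega$. For $\theta\in Q$ and $\theta'\in Q^+$,
\[
 |f_n(\theta')-f_n(\theta)-\nabla f_n(\theta)^\top(\theta'-\theta)|
 \le\kappa|\theta'-\theta|^2.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:two}
If $\hat\theta$ is an MLE of a non-empty cluster $C$, then
$\sum_{n\in C}[f_n(\theta)-f_n(\hat\theta)]\ge
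\kappa^{-1}|C|\,|\theta-\hat\theta|^2$ for all $\theta\in Q$.
\end{assumption}

For k-means both hold for all data, with $Q=\mathbb{R}^q$ and $\kappa=2$.
Neither assumption requires concavity. In Sections~\ref{sec:conv} and
\ref{sec:kvars} we suppose that the $y_n$ take more than $K$ distinct values.
Otherwise grouping equal values gives a global maximum at once.

\subsection{Guarded k-MLE Formulation}

\begin{definition}[guarded k-MLE algorithm]
Start from any $\tau\in\cB$ and repeat the following steps. All ties may be
broken arbitrarily.
\begin{itemize}
\item \underline{$\Theta$-step}: let $c_k$ be an MLE of $C_k$. An empty
cluster copies the parameter of a non-empty one.

\item \underline{probe step}: compute the \emph{gaps} and distances
\[
 g_{n,b}=\ell_n(c_{a(n)})-\ell_n(c_b),\qquad
 g=\min_{n,\ b\ne a(n)}g_{n,b},\qquad
 d_n=|y_n-c_{a(n)}|,\qquad \bar d=\max_n d_n.
\]
Let $\cH=\{2^{-i}\bar d:\ i=0,1,\dots,\lceil3\log_2N\rceil\}$. A
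\emph{probe} $(k,\theta)$ is the parameter array $\Theta'$ obtained from
$(c_1,\dots,c_K)$ by replacing $c_k$ with $\theta$. Its \emph{gain} is
$\max_{\tau'\in\cB}\cL(\tau',\Theta')-F(\tau)$. Let $\Delta$ be the largest
gain among the following probes.
\begin{enumerate}[label=P\arabic*:,start=0,leftmargin=3em]
\item the unchanged array;
\item $(b,\theta)$, where $(n,b)$ is one pair attaining $g$ and $\theta$ is
an MLE of $C_b\cup\{n\}$;
\item $(k,y_n)$, for all $k$ and $n$;
\item $(k,c_j+hu)$, for all $k$ and $j$, all $h\in\cH$ and all signed
coordinate vectors $u$ with $c_j+hu\in\Omega$.
\end{enumerate}
If $\Delta<g$, stop and return $\tau^*=\tau$ and $\Theta^*=(c_1,\dots,c_K)$.

\item \underline{$\tau$-step}: replace $\tau$ by a maximizer of
$\cL(\cdot,\Theta')$ over $\cB$, where $\Theta'$ is a probe of gain $\Delta$.
\end{itemize}
\end{definition}

Probe P0 gives the ordinary k-MLE update and ensures $\Delta\ge0$. The
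algorithm does not need to know $Q$ or $\kappa$. As in \cite{YS24}, MLEs are
computed exactly. Once the table $[\ell_n(y_j)]$ is stored, an iteration
needs $K+1$ MLE fits and $O(qKN\log N)$ likelihood evaluations. There are
$O(KN+qK^2\log N)$ probes, and each is scored in $O(N)$ operations from the
best and second best cluster of every observation.

\section{Guarded k-MLE Convergence}\label{sec:conv}

We first bound the number of iterations and then the radius of the stopping
point. After that we connect the assumptions with MLE uniqueness.
Assumption~\ref{as:one} is in force in the first two subsections. We often
use the following consequence of it. Since
$\sum_{n\in C_k}\nabla f_n(c_k)=0$,
\begin{equation}\label{eq:move}
 \sum_{n\in C_k}[f_n(\theta)-f_n(c_k)]\le\kappa n_k|\theta-c_k|^2
 \qquad(\theta\in Q^+).
\end{equation}

\subsection{Convergence to Local Maxima}

Introduce the total deviance
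$V(\tau)=\sum_n\ell_n(y_n)-F(\tau)=\sum_nf_n(c_{a(n)})>0$.

\begin{lemma}\label{lem:prog}
At every iteration, $V(\tau)\le35\kappa^7N^3\max\{\Delta,g\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:prog}.
\end{proof}

So $V$ falls geometrically until the algorithm stops. The next lemma removes
any dependence on the start or on the spread of the data.

\begin{lemma}\label{lem:scale}
There are $\rho_1,\dots,\rho_K>0$ such that every value $V(\tau)$,
$\tau\in\cB$, lies in one of the intervals
$[\rho_j^2/(2\kappa),\ \kappa N^3\rho_j^2]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:scale}.
\end{proof}

\begin{theorem}\label{thm:stop}
Under Assumption~\ref{as:one}, guarded k-MLE stops within
$36\kappa^7KN^3\ln(2\kappa^2N^3)$ iterations from any start. The output has
no empty cluster and is a local maximum of $\cL$ on $\cA\times\Omega^K$.
\end{theorem}
\begin{proof}
An iteration that does not stop has $\Delta\ge g$ and lowers $V$ by at least
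$\Delta$. By Lemma~\ref{lem:prog} it lowers $\ln V$ by at least
$1/(35\kappa^7N^3)$. Each interval of Lemma~\ref{lem:scale} therefore holds
at most $1+35\kappa^7N^3\ln(2\kappa^2N^3)$ iterates. This gives the count.

On stopping, $g>\Delta\ge0$. An empty cluster would produce a zero gap, so
there is none. By continuity every observation still strictly prefers its own
cluster when $\Theta$ is near $\Theta^*$. For such $\Theta$ and all
$\tau\in\cA$ we get
$\cL(\tau,\Theta)\le\cL(\tau^*,\Theta)\le\cL(\tau^*,\Theta^*)$.
\end{proof}

\subsection{Convergence to $\eps$-Maxima}\label{sec:rad}

In this subsection $C_k$, $c_k$, $d_n$ and the gaps refer to the stopping
point. We write $X\lesssim Y$ if $X\le(2q\kappa)^cY$ for an absolute constant
$c$. Put
\[
 \eta=2\kappa^3\sqrt q,\qquad \beta=35\kappa^8\sqrt q,\qquad
 J=\min\{K,(17\kappa^2)^q\}.
\]
The gaps are non-negative, so Assumption~\ref{as:one}(b) gives the first
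inequality below. The second follows from Lemma~\ref{lem:prog} and
$V\ge\bar d^2/\kappa$.
\begin{equation}\label{eq:stop}
 |y_n-c_k|\ge d_n/\kappa\quad\text{for all }n,k,\qquad\qquad
 g\ge\frac{\bar d^2}{35\kappa^8N^3}.
\end{equation}

The central quantity is the benefit of relabeling at a parameter array
$\Theta$:
\[
 \gamma_n(\Theta)=f_n(\theta_{a(n)})-\min_kf_n(\theta_k)\ge0,\qquad
 \Gamma(\Theta)=\sum_n\gamma_n(\Theta).
\]
The gain of a probe $(k,\theta)$ equals $\Gamma(k,\theta)$ minus the left
side of \eqref{eq:move}. Since the algorithm has stopped,
\begin{equation}\label{eq:probe}
 \Gamma(k,\theta)\le\kappa n_k|\theta-c_k|^2+g
 \qquad\text{for every probe in P2 or P3 with }\theta\in Q^+.
\end{equation}
Our task is to extend \eqref{eq:probe} to all $\Theta$, with no additive
term. We begin with the effect of one coordinate step.

\begin{lemma}\label{lem:step}
Let $0<h\le d_n/\eta$. For each $k$ there is a signed coordinate vector $u$
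such that $c_k\pm hu\in Q^+$ and
\[
 f_n(c_k+hu)\ge f_n(c_k)+hd_n/\eta,\qquad
 f_n(c_k-hu)\le f_n(c_k)-hd_n/\eta.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:stop} and Assumption~\ref{as:one}(b),
$|\nabla f_n(c_k)|\ge d_n/\kappa^2$. So some $u$ has
$u^\top\nabla f_n(c_k)\ge d_n/(\kappa^2\sqrt q)=2\kappa d_n/\eta$. Since
$h\le\diam(Q)/\kappa$, Assumption~\ref{as:one}(c) applies, and its remainder
is at most $\kappa h^2\le\kappa hd_n/\eta$.
\end{proof}

The next lemma says that few observations lie near the boundary of a cluster,
at every scale $r$.

\begin{lemma}\label{lem:near}
For $r>0$ let $S_k(r)$ be the set of $n$ such that $d_n\ge2\beta\eta r$ and
$g_{n,b}\le rd_n$ for some $b\ne a(n)$ with $k\in\{a(n),b\}$. Then
\[
 r\sum_{n\in S_k(r)}d_n\lesssim n_kr^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:near}.
\end{proof}

We also need to limit what a parameter can capture by moving a long way.

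\begin{lemma}\label{lem:far}
For $\theta\in Q$ and $r>0$ let
$U_k(\theta,r)=\{n\notin C_k:\ |y_n-\theta|\le2\kappa d_n,\ |y_n-c_k|\le r\}$.
Then for every $s>0$,
\[
 s\sum_{n\in U_k(\theta,r),\ d_n\ge s}d_n\lesssim Jn_kr^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:far}.
\end{proof}

\begin{proposition}\label{prop:key}
For every $\Theta\in Q^K$,
$\ \Gamma(\Theta)\lesssim J\sum_kn_k|\theta_k-c_k|^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:key}.
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds. Under
Assumptions~\ref{as:one} and~\ref{as:two}, from any start, guarded k-MLE
stops within $36\kappa^7KN^3\ln(2\kappa^2N^3)$ iterations at a strict
$\eps$-maximum $(\tau^*,\Theta^*)$, where
\[
 \eps=\frac{(2q\kappa)^{-c}}{\min\{K,(17\kappa^2)^q\}}.
\]
Moreover, for all $\Theta\in Q^K$ and all $\tau\in\cA$ with
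$\max_{n,k}|\tau_{n,k}-\tau^*_{n,k}|\le\eps$,
\begin{equation}\label{eq:main}
 \cL(\tau,\Theta)\le\cL(\tau^*,\Theta^*)
 -\frac1{2\kappa}\sum_kn_k|\theta_k-c_k|^2.
\end{equation}
\end{theorem}
\begin{proof}
The iteration count is Theorem~\ref{thm:stop}. Put
$R=\sum_kn_k|\theta_k-c_k|^2$. By Proposition~\ref{prop:key} we can choose
$c\ge1$ so that $\eps\Gamma(\Theta)\le R/(2\kappa)$ on $Q^K$. Row $n$ of
$\tau$ has mass at most $\eps$ outside column $a(n)$. Hence
\[
 \cL(\tau,\Theta)-\cL(\tau^*,\Theta)
 =\sum_n\sum_{b\ne a(n)}\tau_{n,b}[f_n(\theta_{a(n)})-f_n(\theta_b)]
 \le\eps\Gamma(\Theta)\le\frac R{2\kappa}.
\]
Assumption~\ref{as:two} gives
$\cL(\tau^*,\Theta)\le\cL(\tau^*,\Theta^*)-R/\kappa$, and \eqref{eq:main}
follows.

No cluster is empty and $\eps<1$, so no column of $\tau$ vanishes. By
Assumption~\ref{as:one}(a), $\cL(\tau,\cdot)$ attains its maximum, and only
in $Q^K$. There \eqref{eq:main} shows that reaching the value
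$\cL(\tau^*,\Theta^*)$ forces $\Theta=\Theta^*$. Then $g>0$ forces
$\tau=\tau^*$.
\end{proof}

{\it Remark}. For fixed $q$ and $\kappa$ the radius is bounded below by a
constant, however $N$ and $K$ grow. In high dimension it is still inverse
polynomial in $q$, $\kappa$ and $K$, and free of $N$.
Assumption~\ref{as:two} was used only for the $K$ final clusters.

\subsection{Convergence under MLE Uniqueness}\label{sec:uniq}

Compactness turns qualitative uniqueness into the constant $\kappa$.

\begin{proposition}\label{prop:uniq}
Let $\cX$ be a compact metric space, and let $\ell$ and its first two
$\theta$-derivatives be continuous on $\cX\times\Omega$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item there are a compact $Q\subset\Omega$ and $\theta_0\in Q$ with
$\ell(x,\theta)<\ell(x,\theta_0)$ for all $x\in\cX$ and $\theta\notin Q$;
\item each $\ell(x,\cdot)$ has exactly one stationary point, and its Hessian
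is negative definite there.
\end{enumerate}
Then Assumption~\ref{as:one} holds, with one $\kappa$, for all data sets in
$\cX$. Suppose also that $\cZ$ is a weakly compact set of probability
measures on $\cX$ and that
\begin{enumerate}[label=(\roman*),start=3]
\item for each $P\in\cZ$, the function $\int\ell(x,\cdot)\,dP(x)$ has exactly
one maximizer, and its Hessian is negative definite there.
\end{enumerate}
Then both assumptions hold, with one $\kappa$, for all data sets in $\cX$
whose non-empty subsets have empirical distributions in $\cZ$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:uniq}.
\end{proof}

The hypothesis of \cite[Theorem~11]{YS24} is that each cluster log-likelihood
is twice continuously differentiable on a connected $\Omega$, has a constant
limit (possibly $-\infty$) at the boundary, and has a negative definite
Hessian at every stationary point. By \cite[Corollary~2.5]{MSS81}, such a
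function has just one stationary point, which is its maximizer, and it exceeds
its boundary limit throughout $\Omega$. So each set
$\{\theta:\ell_n(\theta)\ge\ell_n(\theta_0)\}$ is compact, and their union
serves as $Q$. Take $\cX$ to be the data set and $\cZ$ the finite set of
empirical distributions of its clusters. Then (i)--(iii) hold. Thus
\emph{Theorem~\ref{thm:main} applies whenever all non-empty clusters obey the
conditions of \cite{YS24}.}

In that generality $\kappa$ may depend on the data. When (i)--(iii) hold on a
fixed sample space $\cX$, with $\cZ$ the set of all probability measures,
$\kappa$ depends only on the model. This is what we mean by a fixed regular
model.

{\it Remark}. Theorem~\ref{thm:stop} needs only (i) and (ii), which concern
single observations. For example it covers the Cauchy location family on a
bounded interval of data. There two observations more than $2$ apart already
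have two MLEs, so the conditions of \cite{YS24} fail.

\subsection{Convergence of Guarded k-Bregman}

Bregman clustering for an exponential family is k-MLE with
$\ell(x,\theta)=\theta^\top x-\psi(\theta)$ \cite{BMDG05,YS24}. For a minimal
regular family the following facts are standard \cite{BN78}. The Hessian of
$\psi$ is positive definite, and $\psi\to\infty$ at finite boundary points of
$\Omega$. The map $\nabla\psi$ is a bijection from $\Omega$ onto the open
convex mean domain, on which the conjugate $\phi$ of $\psi$ is finite and
continuous.

\begin{proposition}
Let the data lie in a compact convex subset $\cX$ of the mean domain of a
minimal regular exponential family. Then Theorem~\ref{thm:main} holds with
$\kappa$ depending only on $\psi$ and $\cX$.
\end{proposition}
\begin{proof}
Condition (ii) of Proposition~\ref{prop:uniq} is immediate. Since $\ell$ is
affine in $x$ and $\cX$ is convex, (iii) follows for every $P$. For a small
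fixed $\rho>0$ and $\theta\ne0$, Fenchel's inequality gives
$\ell(x,\theta)\le\phi(x+\rho\theta/|\theta|)-\rho|\theta|$, and the first
term is uniformly bounded. So $\ell\to-\infty$, uniformly on $\cX$, as
$|\theta|\to\infty$ or $\theta\to\partial\Omega$. This gives (i).
\end{proof}

\section{Time Series and Gaussian Clusters}\label{sec:var}

\subsection{Guarded k-VARs Convergence}\label{sec:kvars}

Now observation $n$ is an $m$-dimensional series $Y_1,\dots,Y_T$, and each
cluster is a Gaussian vector autoregression of order $p$. The parameter is
$\theta=(A,\Sigma)$, the coefficient matrix and the noise covariance. Put
$X_t=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$ and
$Z_t=(X_t^\top,Y_t^\top)^\top$. The series enters the conditional likelihood
only through $G_n=(T-p)^{-1}\sum_{t>p}Z_tZ_t^\top$.

\begin{proposition}
Suppose that $\nu I\preceq G_n\preceq\nu^{-1}I$ for all $n$, where $\nu>0$.
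Then the conclusions of Theorem~\ref{thm:main} hold for k-VARs, with $\cL$
divided by $T-p$ and with $\kappa$ depending only on $m$, $p$ and $\nu$.
\end{proposition}
\begin{proof}
Dividing $\cL$ by $T-p$ changes neither the algorithm nor the $\eps$-maxima.
Let $\cX$ be the compact convex set $\{G:\nu I\preceq G\preceq\nu^{-1}I\}$.
Up to a constant,
\[
 -2\ell(G,\theta)
 =\ln\det\Sigma+\tr\big(\Sigma^{-1}[-A,I]\,G\,[-A,I]^\top\big)
 =\ln\det\Sigma+\tr\big(\Sigma^{-1}
 [\hat\Sigma+(A-\hat A)S(A-\hat A)^\top]\big).
\]
Here $S\succeq\nu I$ is the leading block of $G$, $\hat\Sigma\succeq\nu I$ is
its Schur complement, and the least squares estimate $\hat A$ is bounded on
$\cX$.

Stationarity forces $A=\hat A$ and then $\Sigma=\hat\Sigma$. At that point
the second order term of $-2\ell$ is
$\tr(\hat\Sigma^{-1}dA\,S\,dA^\top)+\frac12\tr[(\hat\Sigma^{-1}d\Sigma)^2]$,
which is positive definite. This is condition (ii) of
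Proposition~\ref{prop:uniq}. Since $\ell$ is affine in $G$, (iii) follows for
every $P$. Finally, if $\sigma_i$ are the eigenvalues of $\Sigma$, then
\[
 -2\ell\ge\sum_i(\ln\sigma_i+\nu/\sigma_i)
 +\nu\|A-\hat A\|_F^2/\max_i\sigma_i.
\]
So a lower bound on $\ell$ confines the $\sigma_i$ to a compact subset of
$(0,\infty)$, and then bounds $A$, uniformly on $\cX$. This gives (i).
\end{proof}

{\it Remark}. Some $\nu>0$ exists exactly when each series has a full rank
design and a full rank residual covariance. These are the conditions used for
k-VARs in \cite{YS24}.

\subsection{Gaussian Clusters with Unknown Covariances}

The case $p=0$, $T=1$ is the classification likelihood of \cite{BR93} with
unrestricted means and covariances. Here $y_n$ does not exist, and we do not
obtain a constant radius. However, adding one observation always changes the
fitted covariance by a definite amount. This gives a better iteration count,
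with no condition number. Call a cluster \emph{degenerate} if it is empty or
has a singular sample covariance.

\begin{theorem}\label{thm:gauss}
Let $x_n\in\mathbb{Z}^m$ have entries of modulus at most $M$, where $M\ge1$.
Run guarded k-MLE with probes P0 and P1 only, from any labeling with no
degenerate cluster. Within $1+8N^2\ln(NM)$ iterations it either creates a
degenerate cluster or stops at a strict local maximum of $F$ on $\cA$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:gauss}.
\end{proof}

{\it Remark}. The first alternative disappears under a conjugate prior that
adds the origin and the $m$ coordinate vectors to every cluster as fixed
pseudo-observations. The same proof applies with $N+K(m+1)$ in place of $N$.

\section{Conclusion}\label{sec:end}

We have strengthened the k-MLE convergence theorem in three ways. The limit
is optimal over a neighbourhood whose radius does not shrink with the number
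of observations or clusters. It is reached in polynomially many iterations in
the worst case. And an ordinary local maximum requires MLE uniqueness only
for single observations.

These results are for the guarded algorithm. Example~\ref{ex} and \cite{Va11}
show that neither the radius nor the iteration bound holds for plain k-MLE.
We have not optimized the constants, which are large, and we have not tested
the method numerically. We do not know whether the radius can be made both
independent of $K$ and inverse polynomial in $q$.

\appendices
\section{Proofs of the Convergence Results}

\subsection{Proof of Lemma~\ref{lem:prog}}\label{ap:prog}

Put $D=\max\{\Delta,g\}$. Probe P0 gives $\Delta\ge-g$, so $|g|\le D$. Let
$(n,b)$ be the pair used in P1, and let $a=a(n)$.

We first show that $c_a$ and $c_b$ are close. The gradient of
$\sum_{j\in C_b\cup\{n\}}f_j$ at $c_b$ is $v=\nabla f_n(c_b)$, whether or not
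$C_b$ is empty. Since $|v|\le\kappa\diam(Q)$, the point $c_b-v/(2\kappa^2N)$
lies in $Q^+$. By Assumption~\ref{as:one}, moving to it lowers the sum by at
least
\[
 \frac{|v|^2}{2\kappa^2N}-\kappa N\frac{|v|^2}{4\kappa^4N^2}
 \ge\frac{|v|^2}{4\kappa^2N}\ge\frac{|c_b-y_n|^2}{4\kappa^4N}.
\]
The MLE in P1 does at least as well. Using that probe and transferring $n$ to
cluster $b$ gives $\Delta\ge-g+|c_b-y_n|^2/(4\kappa^4N)$. Hence
$|c_b-y_n|^2\le8\kappa^4ND$. Next, $f_n(c_a)=f_n(c_b)-g\le9\kappa^5ND$, so
$|c_a-y_n|^2\le9\kappa^6ND$. Therefore $|c_a-c_b|^2\le34\kappa^6ND$.

Now send all of $C_b$ to the parameter $c_a$. By \eqref{eq:move} the total
deviance becomes some $W\le V+34\kappa^7N^2D$, and label $b$ is unused. Some
observation $j$ contributes at least $W/N$. Use the probe $(b,y_j)$ from P2
and give $j$ the label $b$. The total deviance is then at most
\[
 (1-1/N)W\le V-V/N+34\kappa^7N^2D.
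\]
So $D\ge\Delta\ge V/N-34\kappa^7N^2D$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:scale}}\label{ap:scale}

Let $\rho_1\ge\dots\ge\rho_{N-1}$ be the edge lengths of a minimum spanning
tree of $y_1,\dots,y_N$. There are more than $K$ distinct points, so
$\rho_K>0$. By minimality, no edge on the tree path between two points is
longer than their distance.

Given $\tau$, let $D$ be the largest value of $|y_n-y_j|$ with $n$ and $j$ in
the same cluster. By Assumption~\ref{as:one}(b) that pair contributes at
least $D^2/(2\kappa)$ to $V(\tau)$. Fitting each cluster by the $y_n$ of one
of its members gives $V(\tau)\le\kappa ND^2$.

Deleting the $K$ longest edges leaves $K+1$ components, and some cluster
meets two of them. So $D\ge\rho_K$. If $\rho$ is the longest edge on the path
joining the pair that attains $D$, then $\rho\le D\le N\rho$. Now
$\max\{\rho,\rho_K\}=\rho_j$ for some $j\le K$, and $\rho_j\le D\le N\rho_j$.
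The claim follows.

\subsection{Proof of Lemma~\ref{lem:near}}\label{ap:near}

Assume $S_k(r)$ is not empty. Every member has $g\le rd_n\le r\bar d$. So
\eqref{eq:stop} gives $\beta r\ge\bar d/N^3$. Also $\beta r\le\bar d$. Hence
there is $h\in\cH$ with $\beta r\le h\le2\beta r$.

Let $n\in S_k(r)$, with $b$ as in the definition. Then $h\le d_n/\eta$, and
$hd_n/\eta\ge3rd_n$ because $\beta\ge3\eta$. If $k=a(n)$, use
Lemma~\ref{lem:step} to choose a step from $c_k$ that raises $f_n$. If $k=b$,
choose one that lowers $f_n$. Either way we obtain a probe $(k,c_k+hu)$ in
P3, with $c_k+hu\in Q^+$, at which
\[
 \gamma_n\ge3rd_n-g_{n,b}\ge2rd_n.
\]

Group the members of $S_k(r)$ according to $u$. For a non-empty group $S$,
\eqref{eq:probe} gives
\[
 2r\sum_{n\in S}d_n\le\kappa n_kh^2+g
 \le4\kappa\beta^2n_kr^2+r\sum_{n\in S}d_n.
\]
There are at most $2q$ groups, so
$r\sum_{n\in S_k(r)}d_n\le8q\kappa\beta^2n_kr^2$.

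\subsection{Proof of Lemma~\ref{lem:far}}\label{ap:far}

Assume $U=U_k(\theta,r)$ is not empty, and let $E(s)$ be the quantity to be
bounded. For $n\in U$ we have $d_n\le\kappa r$ by \eqref{eq:stop}, and
$g\le g_{n,k}\le f_n(c_k)\le\kappa r^2$. So \eqref{eq:probe} gives
\begin{equation}\label{eq:cheap}
 \Gamma(k,\theta')\le10\kappa^3n_kr^2
\end{equation}
for every probe $(k,\theta')$ in P2 or P3 with $\theta'\in Q^+$ and
$|\theta'-c_k|\le3\kappa r$. We prove the two bounds contained in $J$
separately.

\emph{The factor $(17\kappa^2)^q$.} For $\sigma>0$ let
$U_\sigma=\{n\in U:\sigma\le d_n<2\sigma\}$. The points $y_n$,
$n\in U_\sigma$, lie within $4\kappa\sigma$ of $\theta$. Choose among them a
maximal subset with mutual distances greater than $\sigma/(2\kappa)$. By
comparing volumes, it has at most $(1+16\kappa^2)^q\le(17\kappa^2)^q$ points.
For each $n\in U_\sigma$ some chosen $y_j$ has
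$|y_n-y_j|\le\sigma/(2\kappa)$. Since $a(n)\ne k$,
\[
 \gamma_n(k,y_j)\ge f_n(c_{a(n)})-f_n(y_j)
 \ge\frac{\sigma^2}{\kappa}-\frac{\sigma^2}{4\kappa}
 \ge\frac{3\sigma d_n}{8\kappa}.
\]
Applying \eqref{eq:cheap} at each chosen $y_j$ gives
$\sigma\sum_{n\in U_\sigma}d_n\lesssim(17\kappa^2)^qn_kr^2$. Take
$\sigma=2^is$, multiply by $2^{-i}$ and sum over $i\ge0$. This yields
$E(s)\lesssim(17\kappa^2)^qn_kr^2$.

\emph{The factor $K$.} Put $s_0=\eta\bar d/N^3$ and first let $s\ge s_0$. We
may assume $s\le\bar d$, since otherwise $E(s)=0$. Then there is $h\in\cH$
with $s/(2\eta)\le h\le s/\eta$. Let $n\in U$ have $d_n\ge s$.
Lemma~\ref{lem:step}, applied at $c_{a(n)}$, gives a point
$\theta'=c_{a(n)}-hu\in Q^+$ with
\[
 \gamma_n(k,\theta')\ge hd_n/\eta\ge sd_n/(2\eta^2),\qquad
 |\theta'-c_k|\le h+d_n+r\le3\kappa r.
\]
Each such $(k,\theta')$ is in P3, and at most $2qK$ of them occur. So
\eqref{eq:cheap} gives $E(s)\lesssim Kn_kr^2$.

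If $s<s_0$, then $E(s)\le E(s_0)+Ns_0^2$. By \eqref{eq:stop},
$Ns_0^2=\eta^2\bar d^2/N^5\lesssim g\le\kappa r^2$. This completes the proof.

\subsection{Proof of Proposition~\ref{prop:key}}\label{ap:key}

Put $r_k=|\theta_k-c_k|$, $R=\sum_kn_kr_k^2$ and $\alpha=14\kappa^2\beta\eta$.
Write $\gamma_n=\gamma_n(\Theta)$, and consider only those $n$ with
$\gamma_n>0$. For each of them let $a=a(n)$ and fix $b\ne a$ with
$\gamma_n=f_n(\theta_a)-f_n(\theta_b)$. We sort these observations into three
cases and show that each case contributes $\lesssim JR$.

\emph{Case 1: $d_n\le\alpha r_a$.} Here
$\gamma_n\le f_n(\theta_a)\le\kappa(\alpha+1)^2r_a^2$. Cluster $a$ has $n_a$
members, so the total is $\lesssim R$.

In the other cases $d_n>\alpha r_a\ge r_a$. Then
$f_n(\theta_b)<f_n(\theta_a)\le4\kappa d_n^2$, and so
\begin{equation}\label{eq:close}
 |y_n-\theta_b|\le2\kappa d_n,\qquad|c_a-\theta_b|\le3\kappa d_n.
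\end{equation}
Expanding $f_n$ about $c_a$ gives
$f_n(\theta_a)\le f_n(c_a)+2\kappa d_nr_a$. Let $j$ be any index with
$|c_j-\theta_b|\le3\kappa d_n$. Expanding about $\theta_b$, where
$|\nabla f_n|\le2\kappa^2d_n$, gives
$f_n(c_j)\le f_n(\theta_b)+5\kappa^2d_n|c_j-\theta_b|$. Adding the two
inequalities,
\begin{equation}\label{eq:both}
 \gamma_n+g_{n,j}\le7\kappa^2d_n\max\{r_a,\ |c_j-\theta_b|\}.
\end{equation}
Both terms on the left are non-negative, with $g_{n,a}=0$.

\emph{Case 2: $d_n>\alpha\max\{r_a,r_b\}$.} Use \eqref{eq:both} with $j=b$,
and let $k\in\{a,b\}$ have the larger $r_k$. Then $r_k>0$, and both
$\gamma_n$ and $g_{n,b}$ are at most $7\kappa^2r_kd_n$. By the choice of
$\alpha$, $n\in S_k(7\kappa^2r_k)$. By Lemma~\ref{lem:near}, the observations
attached to a given $k$ contribute $\lesssim n_kr_k^2$. The total is
$\lesssim R$.

\emph{Case 3: $\alpha r_a<d_n\le\alpha r_b$.} By \eqref{eq:close},
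$|y_n-c_b|\le2\kappa d_n+r_b\le3\kappa\alpha r_b$. So
$n\in U_b(\theta_b,3\kappa\alpha r_b)$. For each $b$ fix an index $j(b)$
minimizing $|c_j-\theta_b|$, and call the minimum $\delta_b$. Neither depends
on $n$. By \eqref{eq:close}, $\delta_b\le3\kappa d_n$, so \eqref{eq:both}
holds with $j=j(b)$. There are three possibilities.
\begin{enumerate}[label=(\alph*)]
\item $r_a\le\delta_b$. Then $\gamma_n\le7\kappa^2\delta_bd_n$, so
$\delta_b>0$. Also $d_n\ge\delta_b/(3\kappa)$. Apply Lemma~\ref{lem:far} with
$s=\delta_b/(3\kappa)$. For each $b$ these observations contribute
$\lesssim Jn_br_b^2$.

\item $r_a>\delta_b$ and $a=j(b)$. Then
$\gamma_n\le7\kappa^2r_{j(b)}d_n$ and $d_n\ge r_{j(b)}>0$. Apply
Lemma~\ref{lem:far} with $s=r_{j(b)}$. For each $b$ these observations again
contribute $\lesssim Jn_br_b^2$.

\item $r_a>\delta_b$ and $a\ne j(b)$. Then both $\gamma_n$ and $g_{n,j(b)}$
are at most $7\kappa^2r_ad_n$. Since $d_n>\alpha r_a$, we have
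$n\in S_a(7\kappa^2r_a)$. By Lemma~\ref{lem:near}, for each $a$ these
observations contribute $\lesssim n_ar_a^2$.
\end{enumerate}
Summing over $b$ in (a) and (b), and over $a$ in (c), finishes the proof.

\subsection{Proof of Proposition~\ref{prop:uniq}}\label{ap:uniq}

Assumption~\ref{as:one}(a) follows from (i) and continuity. Choose $\rho>0$
so that the closed $\rho$-neighbourhood $Q_\rho$ of $Q$ lies in $\Omega$.
Take $\kappa\ge\diam(Q)/\rho$, so that $Q^+\subset Q_\rho$. On
$\cX\times Q_\rho$ the function $\ell$ and its first two derivatives are
bounded. For large $\kappa$, Assumption~\ref{as:one}(c) then follows from
Taylor's theorem when $|\theta'-\theta|\le\rho$, and from boundedness
otherwise. The upper bounds in Assumption~\ref{as:one}(b) follow in the same
way, because $f_n$ and $\nabla f_n$ vanish at $y_n$.

For the lower bounds let $P$ range over the point masses on $\cX$, or over
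$\cZ$. Both sets are weakly compact and metrizable. Put
$\lambda_P=\int\ell(x,\cdot)\,dP(x)$ and let $y_P\in Q$ be its maximizer.
Then $\lambda_P(\theta)$ and its first two derivatives are continuous in
$(P,\theta)$. By uniqueness and compactness, $y_P$ is continuous in $P$. We
claim that
\[
 \frac{\lambda_P(y_P)-\lambda_P(\theta)}{|\theta-y_P|^2}
 \qquad\text{and, for point masses,}\qquad
 \frac{|\nabla\lambda_P(\theta)|}{|\theta-y_P|}
\]
are bounded away from zero over all such $P$ and all
$\theta\in Q\setminus\{y_P\}$.

If not, one ratio tends to zero along a sequence
$(P_i,\theta_i)\to(P,\theta)$. We may suppose that the unit vectors in the
directions $\theta_i-y_{P_i}$ converge to some $u$. If $\theta\ne y_P$, then
$\theta$ is a second maximizer or a second stationary point, contrary to (ii)
or (iii). If $\theta=y_P$, Taylor's theorem gives $u^\top Hu=0$ or $Hu=0$ for
the Hessian $H$ at $y_P$, contrary to negative definiteness. This proves the
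claim, and with it the rest of both assumptions.

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{ap:gauss}

Drop the constant in the Gaussian density. A cluster of size $w$ with sample
covariance $\Sigma$ then has maximized log-likelihood
$-\frac w2(\ln\det\Sigma+m)$.

Let $(n,b)$ be the pair used in P1. Let $C_b$ have size $w$, mean $\mu$ and
covariance $\Sigma$. Put $z=\Sigma^{-1/2}(x_n-\mu)$ and $t=1/(w+1)\ge1/N$.
The covariance of $C_b\cup\{n\}$ is
$(1-t)\Sigma^{1/2}(I+tzz^\top)\Sigma^{1/2}$. So refitting the enlarged
cluster raises its log-likelihood by
\[
 \frac12\Big[|z|^2-\frac{\ln(1+t|z|^2)}t\Big]
 +\frac m2\Big[-\frac{\ln(1-t)}t-1\Big]\ge\frac{mt}4\ge\frac m{4N}.
\]
Hence $\Delta+g\ge m/(4N)$. An iteration that does not stop has
$\Delta\ge g$, and so raises $F$ by at least $m/(8N)$.

For a non-degenerate cluster of size $w$, the matrix
$\sum(1,x^\top)^\top(1,x^\top)$, summed over its members, is integral and
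positive definite. Its determinant is $w^{m+1}\det\Sigma$, so
$\det\Sigma\ge N^{-m-1}$. Hadamard's inequality gives $\det\Sigma\le M^{2m}$.
So over labelings with no degenerate cluster, $F$ varies by at most
\[
 \tfrac N2\,[\,2m\ln M+(m+1)\ln N\,]\le Nm\ln(NM).
\]
Dividing by $m/(8N)$ gives the iteration count.

On stopping, $g>0$. For $\tau\in\cA$ near $\tau^*$ the MLE $\Theta(\tau)$
consists of weighted means and covariances, and is continuous in $\tau$. So at
$\Theta(\tau)$ every observation still strictly prefers its cluster in
$\tau^*$. For such $\tau\ne\tau^*$,
\[
 F(\tau)=\cL(\tau,\Theta(\tau))<\cL(\tau^*,\Theta(\tau))\le F(\tau^*).
\]

\begin{thebibliography}{99}

\bibitem{BR93} J.~D. Banfield and A.~E. Raftery, ``Model-based Gaussian and
non-Gaussian clustering,'' \emph{Biometrics}, vol.~49, 1993.

\bibitem{CG92} G.~Celeux and G.~Govaert, ``A classification EM algorithm for
clustering and two stochastic versions,'' \emph{Comput. Statist. Data Anal.},
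vol.~14, 1992.

\bibitem{Ni12} F.~Nielsen, ``k-MLE: A fast algorithm for learning statistical
mixture models,'' in \emph{Proc. IEEE ICASSP}, 2012.

\bibitem{YS24} Z.~Yue and V.~Solo, ``k-MLE, k-Bregman, k-VARs: Theory,
convergence, computation,'' arXiv:2409.06938, 2024.

\bibitem{BMDG05} A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh,
``Clustering with Bregman divergences,'' \emph{J. Mach. Learn. Res.}, vol.~6,
2005.

\bibitem{SI84} S.~Z. Selim and M.~A. Ismail, ``K-means-type algorithms: A
generalized convergence theorem and characterization of local optimality,''
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~6, 1984.

\bibitem{LMT25} M.~Li, M.~R. Metel, and A.~Takeda, ``Modified K-means
algorithm with local optimality guarantees,'' in \emph{Proc. ICML}, 2025,
arXiv:2506.06990.

\bibitem{LXJ26} W.~Lyu, X.~Xiao, and Y.~Jia, ``Two-point local optimality in
$k$-means via boundary-point screening,'' arXiv:2610.06182, 2026.

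\bibitem{Va11} A.~Vattani, ``k-means requires exponentially many iterations
even in the plane,'' \emph{Discrete Comput. Geom.}, vol.~45, 2011.

\bibitem{MMRS24} B.~Manthey, N.~Morawietz, J.~van Rhijn, and F.~Sommer,
``Complexity of local search for Euclidean clustering problems,'' in
\emph{Proc. ISAAC}, 2024.

\bibitem{AMR11} D.~Arthur, B.~Manthey, and H.~R\"oglin, ``Smoothed analysis
of the k-means method,'' \emph{J. ACM}, vol.~58, 2011.

\bibitem{HS05} S.~Har-Peled and B.~Sadri, ``How fast is the k-means
method?'' \emph{Algorithmica}, vol.~41, 2005.

\bibitem{DCWY24} L.~Ding, Z.~Chen, X.~Wang, and W.~Yin, ``Efficient
algorithms for sum-of-minimum optimization,'' arXiv:2402.07070, 2024.

\bibitem{PJL26} M.~Pokojovy, J.~M. Jobe, and S.~Lacoste-Julien, ``Lloyd's
$K$-means clustering algorithm is Frank-Wolfe in disguise,'' in
\emph{Proc. AISTATS}, 2026, arXiv:2607.25190.

\bibitem{Ha75} J.~A. Hartigan, \emph{Clustering Algorithms}. Wiley, 1975.

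\bibitem{HM01} P.~Hansen and N.~Mladenovi\'c, ``J-means: A new local search
heuristic for minimum sum of squares clustering,'' \emph{Pattern Recognit.},
vol.~34, 2001.

\bibitem{KMN04} T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko,
R.~Silverman, and A.~Y. Wu, ``A local search approximation algorithm for
k-means clustering,'' \emph{Comput. Geom.}, vol.~28, 2004.

\bibitem{KLT03} T.~G. Kolda, R.~M. Lewis, and V.~Torczon, ``Optimization by
direct search: New perspectives on some classical and modern methods,''
\emph{SIAM Rev.}, vol.~45, 2003.

\bibitem{CSY19} Y.~Chen, Y.~Sun, and W.~Yin, ``Run-and-inspect method for
nonconvex optimization and global optimality bounds for R-local minimizers,''
\emph{Math. Program.}, vol.~176, 2019.

\bibitem{MNV12} M.~Mahajan, P.~Nimbhorkar, and K.~Varadarajan, ``The planar
k-means problem is NP-hard,'' \emph{Theoret. Comput. Sci.}, vol.~442, 2012.

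\bibitem{MSS81} T.~M\"akel\"ainen, K.~Schmidt, and G.~P.~H. Styan, ``On the
existence and uniqueness of the maximum likelihood estimate of a
vector-valued parameter in fixed-size samples,'' \emph{Ann. Statist.},
vol.~9, 1981.

\bibitem{BN78} O.~Barndorff-Nielsen, \emph{Information and Exponential
Families in Statistical Theory}. Wiley, 1978.

\end{thebibliography}
\end{document}
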